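# A Non-Monotone Quasi-Newton Algorithm for Gradients with Any Relative Error Below One

Claude

*Autonomous unpublished manuscript*

**Abstract:** Quasi-Newton codes are observed to work when gradients have only one correct digit, but the known guarantees for a fixed relative error are those of gradient methods. We construct a quasi-Newton algorithm with Newton-type complexity bounds under arbitrary gradient errors of any fixed relative size $\eta<1$. It uses neither function values nor second derivatives, and it accepts uphill steps. The objective is an unconstrained function of $n$ variables, bounded below, with Lipschitz gradient and Hessian. Bounds on $\eta$ and on the problem constants are assumed known. An $\varepsilon$-stationary point is found with $O(\sqrt n\,\varepsilon^{-3/2}+n\log(1/\varepsilon))$ evaluations, and the Lipschitz constant of the gradient enters only logarithmically. Under strong convexity, the condition number $\kappa$ enters only through an additive term of order $n\log(2n\kappa)$. A local version covers regular systems of equations, including optimality systems for equality constraints. Among deterministic methods that use only gradients, the exponent $3/2$ is optimal in every fixed dimension. The term $n\log\kappa$ is necessary for such methods on sufficiently ill-conditioned quadratics solved to high accuracy.

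**Key words:** *quasi-Newton method, non-monotone method, inexact gradients, relative error, evaluation complexity, lower bounds*

**Mathematics Subject Classification:** *65K05, 90C26, 90C53, 90C60*

## 1 Introduction

We study the smooth optimization problem

$$\text{minimize } f(x),\qquad x\in\mathbb R^n, \tag{1.1}$$

when only inaccurate gradients can be computed. The function $f$ is twice continuously differentiable, $x_0$ is a starting point, and for all $x,y$,

$$\|\nabla^2f(x)\|\le L,\qquad \|\nabla^2f(x)-\nabla^2f(y)\|\le M\|x-y\|,\qquad f(x_0)-\inf f\le\Delta . \tag{1.2}$$

Norms are Euclidean or spectral unless marked otherwise. An evaluation at $x$ returns a vector $\tilde g$ with

$$\|\tilde g-\nabla f(x)\|\le\eta\max\{\|\nabla f(x)\|,\varepsilon\},\qquad 0\le\eta<1,\quad \varepsilon>0 . \tag{1.3}$$

The errors may be biased, may change between calls, and may be chosen by an adversary. If they are purely relative, $\|\tilde g-\nabla f(x)\|\le\eta\|\nabla f(x)\|$, then $\varepsilon$ can be chosen freely.

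Dai and Schittkowski [8] report that an SQP code with BFGS updates and non-monotone line search solves 77% of 306 test problems with about one correct digit in the gradients; see also [23]. They motivate the line search by a one-dimensional example. There, Newton's method with an exact second derivative converges under relative gradient noise, although its direction may point uphill. Their convergence theory excludes errors. This raises the question of how much of the efficiency of Newton's method survives in $n$ dimensions, when curvature has to be learned from the same inaccurate gradients.

The difficulty is visible for $f(x)=\frac12(\kappa x_1^2+x_2^2)$. If the gradient is $(1,\eta/2)$, an evaluation may return $(1,-\eta/2)$. For $\kappa>4/\eta^2$ the resulting Newton direction points uphill, although the full step reduces the gradient norm to $\eta$. Moreover, a gradient difference along a step $s$ may have an error of size $\eta\|\nabla^2f\,s\|$. This hides the smaller curvature unless $s$ is within an angle of about $1/(\eta\kappa)$ of the valley, whose direction is in general unknown.

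We show that both obstacles can be overcome for every fixed $\eta<1$. Given the constants in (1.2) and (1.3), our algorithm finds a point with gradient norm at most $2\varepsilon/(1-\eta)$ after

$$O\Big(\sqrt{nM}\,\Delta\,\varepsilon^{-3/2}+n\log\Big(2+\frac{L}{\sqrt{M\varepsilon}}+\frac{\sqrt{L\Delta}}{\varepsilon}\Big)\Big) \tag{1.4}$$

evaluations. If $f$ is strongly convex with known modulus $\mu$, if $\kappa=L/\mu$, and if $\varepsilon\le\sqrt{\mu\Delta}$, the number is

$$O\Big(\sqrt n\,\Big(\frac{M^2\Delta}{\mu^3}\Big)^{1/4}+n\log(2n\kappa)+\log\frac{\sqrt{\mu\Delta}}{\varepsilon}\Big). \tag{1.5}$$

The hidden constants depend only on $\eta$. Apart from the factor $\sqrt n$, the first terms are those of the cubically regularized Newton method with exact gradients and Hessians [20].

Earlier guarantees for a fixed relative error have a different form. The gradient method needs $O(L\Delta\varepsilon^{-2})$ and $O(\kappa\log(1/\varepsilon))$ evaluations, respectively. See Polyak [21], the survey [2], and Carter [4] for convergence of trust region methods. Acceleration is known for errors of order $\kappa^{-1/2}$ [16] and for unbiased noise [13]. Vasin and Gasnikov [25] show that a fixed error slows down a class of gradient methods even on quadratics, when the dimension grows with the number of steps. All these bounds are polynomial in $L$ or $\kappa$. They are independent of $n$, so (1.4) and (1.5) improve on them for ill-conditioned problems or high accuracy in moderate dimension.

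Results of Newton type require more information. Inexact Newton methods [9] use the true Hessian. Cubic regularization with inexact gradients requires errors that shrink with the square of the step [5]. With exact gradients, finite differences give $O(\sqrt n\,\varepsilon^{-3/2})$ [10], and the factor $\sqrt n$ can be lowered to $n^{1/3}$ up to logarithms [1]. Xie, Byrd and Nocedal [26] prove linear convergence of a modified BFGS method to a neighborhood of the solution under absolute errors. To our knowledge, neither the order $\varepsilon^{-3/2}$ nor a logarithmic dependence on $L$ has been published for (1.3) with fixed $\eta$.

Several ingredients of the algorithm have predecessors. A rank-one secant update in an evolving metric goes back to Thomas [24] and is related to the online Newton step [14]. The function $\operatorname{tr}W-\log\det W$ is the tool of Byrd and Nocedal [3]. Determinant arguments lead to $n\log\kappa$ for exact data in [11, 22]. Gradients at the midpoint of a step are used in [7] and, together with learned Hessians, in [15]. Adding a parameter error to a Lyapunov function is standard in adaptive control [12].

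Our proposal is to use the step length as the weight of the quasi-Newton update. The change in $f$ then cancels against a term in the change of the model error. An uphill step is paid for by what it teaches about the derivatives, and no acceptance test is needed.

Section 2 presents the algorithm and proves (1.4) and (1.5). Section 3 treats equations and equality constraints. Section 4 contains the lower bounds, and Section 5 discusses the scope of the results.

## 2 Analysis of a Non-Monotone Quasi-Newton Algorithm

We write $F=\nabla f$. The first three lemmas apply to any map $F:\mathbb R^n\to\mathbb R^n$ with $M$-Lipschitz Jacobian whose evaluations satisfy (1.3) with $F$ in place of $\nabla f$. Put

$$N=n+1,\qquad \sigma=1-\eta,\qquad \beta=\sigma/20 .$$

The algorithm keeps a center $x$, a radius $r$ and a tolerance $\delta\ge\varepsilon$, which always satisfy

$$\nu\doteq\frac{Mr^2}{\delta}\le\frac{\sigma}{16N}. \tag{2.1}$$

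In particular, $\nu\le\sigma/32$. For $\|s\|\le1$ and the column vector $z=(s,1)\in\mathbb R^N$, the scaled value $F(x+rs)/\delta$ is modeled by $Bz$. Thus $B\in\mathbb R^{n\times N}$ approximates

$$J\doteq\delta^{-1}\,[\,rF'(x),\ F(x)\,].$$

Both the value and the derivative of $F$ are unknowns of the model, and no symmetry is imposed.

A symmetric positive definite matrix $W\in\mathbb R^{N\times N}$ defines the norm $\|E\|_W^2=\operatorname{tr}(EWE^T)$. We measure the quality of the model by

$$\Psi\doteq\|J-B\|_W^2+\beta\,(\operatorname{tr}W-\log\det W)\ \ge0 . \tag{2.2}$$

The model is changed by two operations. The first incorporates a measurement $y$ of $Jz$. For $\theta>0$ and a weight $h>0$, the *update* is

$$B_+=B+h\,(y-Bz)\,z^TW^{-1},\qquad W_+=W+\theta h\,zz^T. \tag{2.3}$$

Its effect depends on the prediction error $e=(J-B)z$ and the measurement error $v=y-Jz$.

**Lemma 2.1.** *Let $J$ be any $n\times N$ matrix, let $z\ne0$, and assume $\tau\doteq h\,z^TW^{-1}z\le1$. Then $\det W_+=(1+\theta\tau)\det W$ and*

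$$\|J-B_+\|_{W_+}^2\le\|J-B\|_W^2+h\Big((1+\theta\tau)\|v\|^2-\big(1-\theta(1-\tau)\big)\|e\|^2\Big). \tag{2.4}$$

*Proof.* The first statement is the determinant formula for a rank-one modification. Since $y-Bz=e+v$,

$$\|J-B_+\|_W^2-\|J-B\|_W^2=h\big(-2e^T(e+v)+\tau\|e+v\|^2\big)\le h\big(\|v\|^2-\|e\|^2\big).$$

Replacing $W$ by $W_+$ adds $\theta h\|(J-B_+)z\|^2$. We have $(J-B_+)z=(1-\tau)e-\tau v$, and by convexity its squared norm is at most $(1-\tau)\|e\|^2+\tau\|v\|^2$. $\square$

The second operation carries the model to a new center $x'=x+rw$, radius $r'$ and tolerance $\delta'$, where

$$\omega\doteq\|w\|\le2,\qquad \tfrac12\le\delta'/\delta\le r'/r\le1 . \tag{2.5}$$

Let $\widehat W$ be obtained from $W$ by replacing every eigenvalue above one by one. The *transfer* is

$$S=\frac{\delta}{\delta'}\begin{pmatrix}(r'/r)I&w\\0&1\end{pmatrix},\qquad B'=BS,\qquad W'=\frac{S^{-1}\widehat WS^{-T}}{1+\omega/N}. \tag{2.6}$$

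The denominator discounts old information in proportion to the distance traveled. The next lemma bounds the cost of a transfer without reference to $L$.

**Lemma 2.2.** *Under (2.1) and (2.5), the value $\Psi'$ of (2.2) after the transfer satisfies*

$$\Psi'\le\Psi+0.4\,\sigma\omega+2\beta\log\det S .$$

*Proof.* Replacing $W$ by $\widehat W$ does not increase $\Psi$, because $\widehat W\preceq W$ and $t-\log t$ increases for $t\ge1$. We may therefore assume $W=\widehat W\preceq I$.

Let $e_N$ be the last unit vector and $U=I-(w,0)\,e_N^T$. By (2.5), $S^{-1}=\Lambda U$ for a diagonal matrix $\Lambda$ with entries in $(0,1]$. Hence $\|S^{-1}\|\le3$ and

$$\operatorname{tr}W'\le\operatorname{tr}(UWU^T)\le\operatorname{tr}W+2\omega+\omega^2\le\operatorname{tr}W+4\omega .$$

Since $N\log(1+\omega/N)\le\omega$, we also have

$$-\log\det W'\le-\log\det W+\omega+2\log\det S .$$

The new matrix of derivatives is $J'=JS+D$, where

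$$D=\frac1{\delta'}\big[\,r'(F'(x')-F'(x)),\ \ F(x')-F(x)-rF'(x)w\,\big].$$

Every column of $D$ has norm at most $2\nu\omega$, so its Frobenius norm satisfies $\|D\|_F^2\le4N\nu^2\omega^2$. For $\omega>0$, apply $(a+b)^2/(1+t)\le a^2+b^2/t$ with $t=\omega/N$ to obtain

$$\|J'-B'\|_{W'}^2=\frac{\|J-B+DS^{-1}\|_W^2}{1+\omega/N}\le\|J-B\|_W^2+36N^2\nu^2\omega .$$

For $\omega=0$ this holds because $D=0$. Finally, $36N^2\nu^2+5\beta\le(\frac{36}{256}+\frac14)\sigma\le0.4\,\sigma$. $\square$

The next estimate is the only place in this section where the error model enters the proofs.

**Lemma 2.3.** *Assume (2.1). Let $\|s\|\le1$ and $u=x+rs$, let $\tilde g$ be an evaluation at $u$, and put $y=\tilde g/\delta$ and $\gamma=J(s,1)$. If $\|y\|\le2$, then $\|F(u)\|\le2\delta/\sigma$. Otherwise,*

$$\|\gamma\|\ge\tfrac{63}{64},\qquad \|y-\gamma\|\le\big(1-\tfrac{15}{16}\sigma\big)\|\gamma\| . \tag{2.7}$$

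*Proof.* If $\|F(u)\|\ge\varepsilon$, then $\sigma\|F(u)\|\le\|\tilde g\|$. Together with $\varepsilon\le\delta$, this proves the first claim.

If $\|y\|>2$, then (1.3) implies $\|F(u)\|>\delta$, so the error is at most $\eta\|F(u)\|$. Taylor's theorem gives $\|F(u)/\delta-\gamma\|\le\nu/2\le1/64$. Consequently $\|\gamma\|\ge63/64$ and

$$\|y-\gamma\|\le\eta\|\gamma\|+\nu\le(\eta+2\nu)\|\gamma\| .$$

The claim follows from $2\nu\le\sigma/16$. $\square$

It remains to choose the step. We require a pair $(s,h)$ with $h>0$ such that, for $z=(s,1)$,

$$s=-h\,Bz,\qquad \max\{\|s\|,\ h\,z^TW^{-1}z\}=1 . \tag{2.8}$$

Such a pair always exists. Write $B=[B_1,b]$. The rational function $s(h)=-h(I+hB_1)^{-1}b$, extended over its removable singularities, satisfies the first equation. Along this curve, the maximum in (2.8) vanishes at $h=0$ and is continuous up to the first positive pole. It tends to infinity at that pole, or as $h\to\infty$ if there is none. We take the smallest $h>0$ at which it equals one. Thus $s$ is a regularized quasi-Newton step, and finding it requires no evaluations.

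**Algorithm 2.4.** Let $q\ge0$ be an integer, $\delta_j=2^{q-j}\varepsilon$ for $j=0,\dots,q$, and $\theta=\sigma/12$. Let radii $r_j$ be given that satisfy (2.1) and $\frac12\le r_{j+1}/r_j\le1$. Let $\Gamma\ge1$ bound the norm of the initial matrix $J$.

*Start:* $x=x_0$, $j=0$, $B=0$, $W=\Gamma^{-2}I$.

*Repeat,* with $r=r_j$ and $\delta=\delta_j$:

1) Determine $(s,h)$ by (2.8). Evaluate $\tilde g$ at $u=x+rs$, and let $y=\tilde g/\delta$.

2) If $\|y\|>2$, perform the update (2.3) with $z=(s,1)$. Then transfer to the center $x+2rs$, keeping $r$ and $\delta$.

3) If $\|y\|\le2$, stage $j$ ends. If $j=q$, return $u$. Otherwise transfer to the center $u$ with radius $r_{j+1}$ and tolerance $\delta_{j+1}$, and increase $j$ by one.

In Step 2), the evaluation point is the midpoint of the step actually taken. The objective may increase, but a combination of $f$ and $\Psi$ always decreases.

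**Lemma 2.5.** *If Step 2) leads from $x,\Psi$ to $x',\Psi'$, then*

$$\frac{f(x')}{r\delta}+\Psi'\le\frac{f(x)}{r\delta}+\Psi-\frac{\sigma^2}{260}.$$

*Proof.* Let $m=Bz$ and $\gamma=Jz$, so that $e=\gamma-m$ and $v=y-\gamma$. By (2.7),

$$\|v\|^2\le(1-\tfrac34\sigma)\|\gamma\|^2,\qquad \|v\|^2+\|e\|^2\le3\|\gamma\|^2+2\|m\|^2 .$$

By (2.8) we have $\tau\le1$. Lemma 2.1 shows that the update increases $\|J-B\|_W^2$ by at most

$$h\big(\|v\|^2-\|e\|^2+\theta(\|v\|^2+\|e\|^2)\big)\le h\big(2m^T\gamma-\tfrac12\sigma\|\gamma\|^2-\tfrac56\|m\|^2\big).$$

The term $\beta\operatorname{tr}W$ grows by $\beta\theta h\|z\|^2\le0.01\,\sigma h$. Moreover, $\|\gamma\|^2\ge0.96$ and

$$0.47\,\sigma+\tfrac56\|m\|^2\ge\sigma\|m\| .$$

Since $hm=-s$, the value $\Psi_+$ after the update satisfies

$$\Psi_+\le\Psi-2s^T\gamma-\sigma\|s\|-\beta\log(1+\theta\tau). \tag{2.9}$$

On the other hand, Taylor's theorem gives

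$$f(x+2rs)\le f(x)+2r\,s^T\big(\nabla f(x)+r\nabla^2f(x)s\big)+\tfrac43Mr^3\|s\|^3,$$

and hence

$$\frac{f(x')-f(x)}{r\delta}\le2s^T\gamma+0.05\,\sigma\|s\| . \tag{2.10}$$

The unknown slope $s^T\gamma$ cancels when (2.9) and (2.10) are added.

For the transfer, $\omega=2\|s\|$ and $\det S=1$, so Lemma 2.2 gives $\Psi'\le\Psi_++0.8\,\sigma\|s\|$. The total decrease is therefore at least

$$0.15\,\sigma\|s\|+\beta\log(1+\theta\tau).$$

By (2.8), either $\|s\|=1$ or $\tau=1$. Since $\log(1+\theta)\ge\sigma/13$, the decrease is at least $\sigma^2/260$ in both cases. $\square$

We can now state the main result.

**Theorem 2.6.** *Assume (1.2) and (1.3). There is an absolute constant $C$ such that, with either of the following choices of parameters, Algorithm 2.4 returns a point $u$ with $\|\nabla f(u)\|\le2\varepsilon/\sigma$.*

*a) Let $M>0$, and choose*

$$q=0,\qquad r_0=\sqrt{\frac{\sigma\varepsilon}{16NM}},\qquad \Gamma=2+\frac L{\sqrt{M\varepsilon}}+\frac{\sqrt{2L\Delta}}\varepsilon .$$

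*Then the number of evaluations is at most*

$$C\sigma^{-5}\big(\sqrt{nM}\,\Delta\,\varepsilon^{-3/2}+n\log\Gamma\big).$$

*b) Assume $\|\nabla f(x)\|^2\ge2\mu(f(x)-\inf f)$ for all $x$, where $0<\mu\le L$. Let $\kappa=L/\mu$ and $\varepsilon\le\sqrt{\mu\Delta}$, and choose*

$$q=\Big\lceil\log_2\frac{\sqrt{\mu\Delta}}\varepsilon\Big\rceil,\qquad r_j=\min\Big\{\frac{\delta_j}\mu,\sqrt{\frac{\sigma\delta_j}{16NM}}\Big\},\qquad\Gamma=3\kappa .$$

*Then the number of evaluations is at most*

$$C\sigma^{-5}\Big(\sqrt n\,\Big(\frac{M^2\Delta}{\mu^3}\Big)^{1/4}+n\log(2n\kappa)+\log\frac{\sqrt{\mu\Delta}}\varepsilon\Big).$$

The hypothesis in b) is the Polyak–Łojasiewicz inequality, which holds for every $\mu$-strongly convex function. If $M=0$, the second entry of the minimum is omitted. No assumption is made on the matrices generated by the algorithm.

*Proof.* From (1.2) we have $\|\nabla f(x_0)\|\le\sqrt{2L\Delta}$. The initial matrix $J$ therefore has norm at most $(r_0L+\sqrt{2L\Delta})/\delta_0$, which is at most $\Gamma$ in both cases. The conditions on the radii also hold. The initial value of $\Psi$ is at most

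$$n+\beta N(1+2\log\Gamma)\le2N+N\log\Gamma . \tag{2.11}$$

Put $\rho_j=r_j/\delta_j$. In Step 3), $\omega\le1$ and $\det S=2(\rho_{j+1}/\rho_j)^n$. By Lemma 2.2, this step increases $\Psi$ by at most $1+n\log(\rho_{j+1}/\rho_j)$.

Let $\Delta_j$ bound $f-\inf f$ at the first center of stage $j$. Summing Lemma 2.5 and using $\Psi\ge0$, we find that the number $K$ of executions of Step 2) satisfies, at any time,

$$\frac{\sigma^2}{260}K\le\sum_{j=0}^q\frac{\Delta_j}{r_j\delta_j}+q+2N+N\log\Big(\Gamma\frac{\rho_q}{\rho_0}\Big). \tag{2.12}$$

Thus every stage ends. The total number of evaluations is $K+q+1$, and Lemma 2.3 gives the stated accuracy. Statement a) follows with $\Delta_0=\Delta$.

For b), stage $j\ge1$ starts at a point with gradient norm at most $4\delta_j/\sigma$. We may therefore take $\Delta_j=8\delta_j^2/(\sigma^2\mu)$. This is also valid for $j=0$, because $\delta_0^2\ge\mu\Delta$. Define

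$$X_j\doteq\frac{\delta_j}{\mu r_j}=\max\Big\{1,\ \frac4\mu\sqrt{\frac{NM\delta_j}\sigma}\Big\}.$$

Summation of a geometric series gives

$$\sum_{j=0}^q\frac{\Delta_j}{r_j\delta_j}=\frac8{\sigma^2}\sum_{j=0}^qX_j\le\frac8{\sigma^2}(q+1+4X_0).$$

Since $\rho_q\le1/\mu$, we have

$$N\log(\rho_q/\rho_0)\le N\log X_0\le X_0+N\log N .$$

Finally, $\delta_0\le2\sqrt{\mu\Delta}$ implies $X_0\le1+6\sqrt{N/\sigma}\,(M^2\Delta/\mu^3)^{1/4}$. Substitution into (2.12) proves b). $\square$

Random errors of any relative size are covered by a standard reduction. Suppose evaluations are independent and unbiased, with

$$\mathbb E\|\tilde g-\nabla f(x)\|^2\le V\|\nabla f(x)\|^2,$$

as in the example of [8]. The median-of-means device [19] uses $O((1+V)\log(1/p))$ calls to produce an estimate with relative error at most $1/2$, except with probability $p$. Let $T$ be either bound of Theorem 2.6 for $\eta=1/2$. By a union bound, $O((1+V)T\log(T/p))$ calls then suffice with probability at least $1-p$, for $0<p\le1/2$.

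## 3 Equations and Equality Constraints

We now apply the update to a system $F(x)=0$ whose Jacobian need not be symmetric or definite. Evaluations satisfy (1.3) with $F$ in place of $\nabla f$.

For linear systems the method becomes very simple, and the benefit of each additional correct digit can be quantified. Let $F(x)=Ax-b$, where the singular values of $A$ lie in $[1,\kappa]$ and $\|A^{-1}b\|\le1$.

**Algorithm 3.1.** Let $0<\eta<1$, $\bar\eta=\sqrt\eta$ and $\theta=1/\bar\eta-1$.

*Start:* $B=[I,0]$, $W=I$.

*For $k=0,1,2,\dots$ do:*

1) Solve $Bz_k=0$ for $z_k=(x_k,1)$, and let $y$ be an evaluation at $x_k$.

2) Perform (2.3) with $z=z_k$ and $h_k=1/(z_k^TW^{-1}z_k)$. If this would make the left $n\times n$ block of $B$ singular, use $y/(1+\bar\eta)$ in place of $y$.

The safeguard is of the type used by Moré and Trangenstein [18]. The determinant of the new block is an affine function of a scalar multiplying $y$, and it is nonzero when that scalar is zero. Hence it cannot vanish for both choices. With the Sherman–Morrison formula, an iteration costs $O(n^2)$ operations.

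**Theorem 3.2.** *Let $0<\varepsilon\le1$. If the iterates of Algorithm 3.1 satisfy $\|F(x_j)\|\ge\varepsilon$ for all $j<k$, then*

$$k\le N+4\,\frac{N\log(4\kappa)+\log(1/\varepsilon)}{\log(1/\eta)} .$$

*Proof.* Apply Lemma 2.1 with $J=[A,-b]$ and $\tau=1$. The prediction is zero, so $e=F(x_j)$. Both choices of $y$ give $\|v\|\le\bar\eta\|e\|$. Each update thus lowers $\|J-B\|_W^2$ by at least $(1-\bar\eta)h_j\|F(x_j)\|^2$. Its initial value is at most $5n\kappa^2$, whence

$$\theta\sum_{j<k}h_j\|F(x_j)\|^2\le5n\kappa^2/\bar\eta .$$

After $k$ updates, $W=I+\theta\sum_{j<k}h_jz_jz_j^T$ and $\det W=\bar\eta^{-k}$. Put

$$Q=\begin{pmatrix}A&-b\\0&\varepsilon\end{pmatrix}.$$

Then $\|Qz_j\|^2\le2\|F(x_j)\|^2$, and therefore

$$\operatorname{tr}(QWQ^T)\le(n+2)\kappa^2+10n\kappa^2/\bar\eta\le12N\kappa^2/\bar\eta .$$

Since $|\det Q|\ge\varepsilon$, the inequality between geometric and arithmetic means gives $\varepsilon^2\bar\eta^{-k}\le(12\kappa^2/\bar\eta)^N$. Taking logarithms proves the claim. $\square$

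For nonlinear systems we use Algorithm 2.4 with two changes:

- In Step 1), choose $z=(s,\zeta)$ with $Bz=0$, $\zeta\ge0$ and $\max\{\|s\|,\zeta\}=1$. The evaluation is again made at $u=x+rs$.
- In Step 2), perform (2.3) with this $z$ and $h=1/(z^TW^{-1}z)$, and omit the transfer.

The center now moves only at the end of a stage.

**Theorem 3.3.** *Let $r_j=64\delta_j/(\sigma^2\mu)$ and $\Gamma=65\kappa/\sigma^2$. Assume that*

*(i) on the ball of radius $2r_0$ about $x_0$, the Jacobian of $F$ is $M$-Lipschitz and has singular values in $[\mu,\kappa\mu]$,*

*(ii) $\|F(x_0)\|\le\delta_0$ and $2^{16}NM\delta_0\le\sigma^5\mu^2$.*

*Then the modified algorithm returns $u$ with $\|F(u)\|\le2\varepsilon/\sigma$ after at most*

$$C\sigma^{-2}\big(n\log(2\kappa/\sigma)+\log(\delta_0/\varepsilon)\big)$$

*evaluations, where $C$ is an absolute constant.*

*Proof.* All points remain in the ball, because $\sum_jr_j\le2r_0$. Condition (ii) gives (2.1). The initial matrix $J$ has norm at most $\Gamma$, so (2.11) holds.

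Write $J=[J_1,c]$. By (i), (ii) and Lemma 2.3, in every stage

$$\|c\|\le4/\sigma,\qquad\|J_1s\|\ge64\|s\|/\sigma^2 .$$

Consider an update. Here $e=Jz$ and $J(s,1)=e+(1-\zeta)c$. If $\zeta=1$, then (2.7) applies directly to $e$ and $v$. If $\zeta<1$, then $\|s\|=1$, so $\|e\|\ge60/\sigma^2$ and $\|c\|\le\sigma\|e\|/15$. In that case (2.7) gives

$$\|v\|\le(1-\tfrac{15}{16}\sigma)\|e\|+2\|c\| .$$

In both cases, $\|e\|\ge63/64$ and $\|v\|\le(1-\frac34\sigma)\|e\|$.

By Lemma 2.1 with $\tau=1$, the first term of $\Psi$ decreases by at least $\frac23\sigma h\|e\|^2$. This exceeds the increase of $\beta\operatorname{tr}W$, which is at most $0.01\,\sigma h$. Thus every update lowers $\Psi$ by at least $\beta\log(1+\theta)\ge\sigma^2/260$.

Each of the $q$ transfers has $\omega\le1$ and $\det S=2$, so it raises $\Psi$ by at most one. There are therefore at most $260\sigma^{-2}(q+2N+N\log\Gamma)$ updates and $q+1$ further evaluations. $\square$

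For the minimization of $f$ subject to $g(x)=0$, take

$$F(x,\lambda)=\big(\nabla f(x)-\nabla g(x)\lambda,\ g(x)\big),$$

and let $n$ count both variables and multipliers. Suppose the second derivatives are locally Lipschitz. Theorem 3.3 then applies near every solution that satisfies linear independence of the constraint gradients and the second-order sufficient condition. The errors are measured relative to this Karush–Kuhn–Tucker residual. No initial approximation of the Hessian of the Lagrangian is needed.

## 4 Lower Bounds

In this section a *method* is any deterministic procedure that accesses $f$ only through gradient evaluations. The returned point is counted as one evaluation.

First we show that the exponent in (1.4) is optimal in each dimension, even without errors. The argument adapts the one-dimensional resisting oracle of Chewi, Bubeck and Salim [6] to Lipschitz Hessians.

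**Theorem 4.1.** *Let $M,\Delta,\varepsilon>0$ and $L\ge3\sqrt{M\varepsilon}$. A method that uses exact gradients and returns a point with $\|\nabla f\|\le\varepsilon$ for every $f$ satisfying (1.2) needs more than $\sqrt M\,\Delta\,\varepsilon^{-3/2}/44$ evaluations in the worst case.*

*Proof.* Suppose $k\le\sqrt M\Delta\varepsilon^{-3/2}/44$ evaluations suffice. Answer each of them by $(-2\varepsilon,0,\dots,0)$.

Put $P=\Delta/(2\varepsilon)$. Reduce the first coordinates of the evaluation points modulo $P$, and add $k$ equally spaced points. This divides a circle of length $P$ into at most $2k$ arcs of lengths $\ell_i\le P/k$. On the arc starting at $c_i$, define

$$\varphi'(\xi)=-2\varepsilon+a\,\ell_i^2\,\psi\Big(\frac{\xi-c_i}{\ell_i}\Big),\qquad\psi(t)=t^2(1-t)^2,\qquad a=\frac{60\varepsilon P}{\sum_i\ell_i^3}.$$

Since $\int_0^1\psi=1/30$, this defines a periodic $C^2$ function $\varphi$, up to a constant.

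By convexity, $\sum_i\ell_i^3\ge P^3/(4k^2)$, so $a\le240\varepsilon k^2/P^2\le M/2$. On $[0,1]$ we have $|\psi''|\le2$ and $|\psi'|\le1/5$. Hence $\varphi''$ is $M$-Lipschitz and $|\varphi''|\le48\varepsilon k/P\le L$. Periodicity and $\varphi'\ge-2\varepsilon$ give $\max\varphi-\min\varphi\le\Delta$.

The function $f(x)=\varphi(x_1)$ satisfies (1.2) and agrees with all answers. Its gradient has norm $2\varepsilon$ at the returned point, a contradiction. $\square$

A quadratic is determined up to a constant by $n+1$ exact gradients. The next theorem shows that relative errors force the additional factor $\log\kappa$.

**Theorem 4.2.** *Let $n\ge2$, $0<\eta<1$, $t=\eta/100$, $\kappa\ge t^{-4n}$ and $0<\varepsilon\le t^n$. Consider the quadratics with $I\preceq\nabla^2f\preceq\kappa I$ whose minimizer lies in the unit ball. A method that returns a point with $\|\nabla f\|\le\varepsilon$ for all of them, under all purely relative errors of size at most $\eta$, needs at least*

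$$\frac{\max\{\frac14(n-1)\log\kappa,\ \log(1/\varepsilon)\}}{\log(1/t)}$$

*evaluations in the worst case.*

For $\eta\le1/2$, Theorem 3.2 matches this bound up to an absolute factor: apply it with $\varepsilon/3$ and return the iterate with the smallest computed gradient. In the range of Theorem 4.2 with $\eta\le1/2$, the evaluation complexity of convex quadratic minimization is therefore

$$\Theta\Big(\frac{n\log\kappa+\log(1/\varepsilon)}{\log(1/\eta)}\Big).$$

*Proof.* Let $d=n-1$, $K=\kappa/2$ and $x=(\xi,w)\in\mathbb R\times\mathbb R^d$. For $\|a\|\le t$ and $\|b\|\le1/2$, put

$$f(x)=\tfrac12K\varrho^2+\|w-b\|^2,\qquad\varrho=\xi-a^Tw .$$

These functions belong to the stated class. Their gradients are $\nabla f=K\varrho\,(1,-a)+(0,2(w-b))$, so

$$\|\nabla f(x)\|\ge\max\{K|\varrho|,\ \|w-b\|\}. \tag{4.1}$$

An adversary maintains a convex body $\mathcal A$ of possible vectors $a$, initially the ball of radius $t$. It also maintains an index $j$, a ball of possible vectors $b$ with center $b_j$ and radius $t^{j+1}$, and a subspace $V_j$ of dimension $j$ with

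$$\operatorname{dist}(b_j,V_j)\ge t^j/4 .$$

Initially $j=0$, $V_0=\{0\}$ and $\|b_0\|=1/4$. An evaluation at $(\xi,w)$ is handled in three steps.

*Restricting $a$.* If $w=0$, put $\bar\varrho=\xi$ and leave $\mathcal A$ unchanged. Otherwise, let $a$ be uniform on $\mathcal A$. Then $\varrho$ has a log-concave density with some standard deviation $s>0$. Such a density is bounded by $1/s$ [17, Lemma 5.5]. Together with Chebyshev's inequality, this shows that

$$\{\,|\varrho-\mathbb E\varrho|\le2s,\ \ |\varrho|\ge s/8\,\}$$

has probability at least $1/2$. This set is a union of at most $34/t$ closed intervals of length at most $ts/8$. One of them has probability at least $t/68\ge t^2$. Restrict $\mathcal A$ to the corresponding slab, and choose $\bar\varrho$ in that interval. The new body retains at least a fraction $t^2$ of the volume, and

$$|\varrho-\bar\varrho|\le t|\varrho|\qquad\text{for all }a\in\mathcal A . \tag{4.2}$$

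*Restricting $b$.* Call the evaluation *critical* if $K|\bar\varrho|\le1$ and $\|w-b_j\|\le t^j/8$. In this case put $w_{j+1}=w$ and $V_{j+1}=V_j+\mathbb Rw$, and note that

$$\operatorname{dist}(w_{j+1},V_j)\ge t^j/8 . \tag{4.3}$$

If $j+1=d$, the construction ends. Otherwise, move $b_j$ by $t^{j+1}/2$ orthogonally to $V_{j+1}$, choosing the sign so that the new center satisfies $\operatorname{dist}(b_{j+1},V_{j+1})\ge t^{j+1}/2$. The new ball lies in the old one. Increase $j$ by one. With the new index, the conditions for being critical no longer hold.

*Answering.* Return $(K\bar\varrho,\,2(w-b_j))$. At this point $K|\bar\varrho|>1$ or $\|w-b_j\|>t^j/8$. By (4.1) and (4.2), all remaining functions satisfy

$$\|\nabla f(x)\|\ge t^j/10>\varepsilon .$$

For each of them, the error is at most

$$2tK|\varrho|+2t^{j+1}\le22\,t\,\|\nabla f(x)\|\le\eta\|\nabla f(x)\| .$$

The sets are nested, so all earlier answers remain admissible. A correct method must therefore reach its $d$-th critical evaluation. Suppose this is evaluation number $k$. Then

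$$\operatorname{vol}\mathcal A\ge t^{2k}(t/d)^d .$$

By (4.2), each $a^Tw_i$ is confined on $\mathcal A$ to an interval of length $4/K$. By (4.3), $|\det(w_1,\dots,w_d)|\ge(t^{d-1}/8)^d$. Thus

$$\operatorname{vol}\mathcal A\le\Big(\frac{64}{\kappa t^{d-1}}\Big)^d .$$

Since $64d\le t^{-d}$ and $t^{-2d}\le\sqrt\kappa$, these estimates give $t^{2k}\le\kappa^{-d/2}$. This is the first bound.

For the second bound, use $f(x)=\frac12\|x-b\|^2$ with $b\in\mathbb R^n$. After $k$ evaluations, keep a ball of possible vectors $b$ with center $b_k$ and radius $t^k$, starting from $b_0=0$. At the next point $x$, move the center by $t^k/2$ away from $x$, and answer $x-b_{k+1}$. The balls are nested. The error is at most $t^{k+1}$, while the gradient norm is at least $t^k/3$, so the answer is admissible. The gradient norm at the $k$-th point thus exceeds $t^k$, and success requires $t^k<\varepsilon$. $\square$

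## 5 Conclusions and Discussions

For unconstrained problems satisfying (1.2), Newton-type complexity does not require accurate gradients. Any fixed relative error below one permits the order $\varepsilon^{-3/2}$, and the size of the Hessian enters only logarithmically. The range of errors cannot be enlarged, since for $\eta=1$ every evaluation may return zero. The proof also gives a precise form to the idea in [8] that uphill steps should be tolerated under noise: in Algorithm 2.4, an increase of $f$ in Step 2) is offset by a larger scaled decrease of the model measure $\Psi$.

The results concern a new update. They do not establish convergence of the BFGS-based code of [8]. Equality constraints are treated only locally, and inequality constraints are not treated. Absolute errors, such as those of forward differences, are covered only down to the accuracy permitted by (1.3).

We count evaluations and assume exact linear algebra. Each iteration of Algorithm 2.4 requires an eigenvalue decomposition and the solution of a scalar equation. The constants have not been tuned, and no numerical tests are reported. It remains open whether the factor $\sqrt n$ is necessary under a fixed relative error, and whether the same bounds hold without prior knowledge of $M$.

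## References

[1] D. Adil, B. Bullins, A. Sidford and C. Zhang, Balancing gradient and Hessian queries in non-convex optimization, preprint, 2025.

[2] A.S. Berahas, L. Cao and K. Scheinberg, Stochastic and noisy oracles in smooth continuous optimization, arXiv:2610.41086, 2026.

[3] R.H. Byrd and J. Nocedal, A tool for the analysis of quasi-Newton methods with application to unconstrained minimization, *SIAM J. Numer. Anal.* 26 (1989) 727–739.

[4] R.G. Carter, On the global convergence of trust region algorithms using inexact gradient information, *SIAM J. Numer. Anal.* 28 (1991) 251–265.

[5] C. Cartis and K. Scheinberg, Global convergence rate analysis of unconstrained optimization methods based on probabilistic models, *Math. Program.* 169 (2018) 337–375.

[6] S. Chewi, S. Bubeck and A. Salim, On the complexity of finding stationary points of smooth functions in one dimension, in *Proc. ALT*, 2023.

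[7] A. Cutkosky, H. Mehta and F. Orabona, Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion, in *Proc. ICML*, 2023.

[8] Y.-H. Dai and K. Schittkowski, A sequential quadratic programming algorithm with non-monotone line search, *Pacific J. Optim.* 4 (2008) 335–351.

[9] R.S. Dembo, S.C. Eisenstat and T. Steihaug, Inexact Newton methods, *SIAM J. Numer. Anal.* 19 (1982) 400–408.

[10] N. Doikov and G.N. Grapiglia, First and zeroth-order implementations of the regularized Newton method with lazy approximated Hessians, preprint, 2023.

[11] J. Dunagan and N.J.A. Harvey, Iteratively constructing preconditioners via the conjugate gradient method, in *Proc. STOC*, 2007.

[12] G.C. Goodwin and K.S. Sin, *Adaptive Filtering Prediction and Control*, Prentice-Hall, 1984.

[13] K. Gupta, J.W. Siegel and S. Wojtowytsch, Nesterov acceleration despite very noisy gradients, in *Proc. NeurIPS*, 2024.

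[14] E. Hazan, A. Agarwal and S. Kale, Logarithmic regret algorithms for online convex optimization, *Mach. Learn.* 69 (2007) 169–192.

[15] R. Jiang, A. Mokhtari and F. Patitucci, Improved complexity for smooth nonconvex optimization: a two-level online learning approach with quasi-Newton methods, in *Proc. STOC*, 2025.

[16] N. Kornilov, M. Alkousa, E. Gorbunov, F. Stonyakin, P. Dvurechensky and A. Gasnikov, Intermediate gradient methods with relative inexactness, arXiv:2310.00506, 2023.

[17] L. Lovász and S. Vempala, The geometry of logconcave functions and sampling algorithms, *Random Structures Algorithms* 30 (2007) 307–358.

[18] J.J. Moré and J.A. Trangenstein, On the global convergence of Broyden's method, *Math. Comp.* 30 (1976) 523–540.

[19] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[20] Y. Nesterov and B.T. Polyak, Cubic regularization of Newton method and its global performance, *Math. Program.* 108 (2006) 177–205.

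[21] B.T. Polyak, *Introduction to Optimization*, Optimization Software, New York, 1987.

[22] A. Rodomanov and Y. Nesterov, New results on superlinear convergence of classical quasi-Newton methods, *J. Optim. Theory Appl.* 188 (2021) 744–769.

[23] K. Schittkowski, A robust implementation of a sequential quadratic programming algorithm with successive error restoration, *Optim. Lett.* 5 (2011) 283–296.

[24] S.W. Thomas, *Sequential Estimation Techniques for Quasi-Newton Algorithms*, Ph.D. thesis, Cornell University, 1975.

[25] A. Vasin and A. Gasnikov, Applying potential theory to lower bounds for gradient methods with a relative error oracle, arXiv:2611.38643, 2026.

[26] Y. Xie, R.H. Byrd and J. Nocedal, Analysis of the BFGS method with errors, *SIAM J. Optim.* 30 (2020) 182–209.
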